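# Perfect Outlier Privacy and Single-Message Shuffling Simulate Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier privacy, due to Lui and Pass, gives extra protection to any record that the algorithm treats as interchangeable with at most $k$ records of the data set. We determine its power for statistical tasks over a finite universe $X$, when sample sizes are Poisson, records carry random identifiers, and a public random seed is allowed.

Suppose that $k$ is at least logarithmic and at most polylogarithmic in the sample size $n$. We show that *perfect* protection of outliers and $(1,1/n^2)$-differential privacy in the *single-message shuffle model* simulate each other, to any constant error, with sample overhead $\mathrm{polylog}(n)\cdot\log|X|$. In particular, one thresholded histogram can replace any such shuffle protocol. If outliers may suffer a privacy loss $\eta$, the only added power is that of an $\eta$-differentially private curator.

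For general $k$, the overheads involve the factors $k$, $n^{1/k}$ and $\log|X|$, and we give examples showing that each is needed, up to logarithms. As a consequence, learning halfspaces with perfect outlier privacy takes exponentially many samples.

## 1 Introduction

Many organizations protect their data by withholding small counts. Lui and Pass [LP15] turned this practice into a definition that can be combined with differential privacy [DMNS06]. Two records are *equivalent* for an algorithm if exchanging them never affects its output distribution, and a record is a *$k$-outlier* if at most $k$ records of the data set are equivalent to it. *Outlier privacy* limits the effect of deleting a $k$-outlier. In the strongest form, which we call *perfect*, the deletion has no effect at all. The algorithms constructed in [LP15] all release histograms, and the authors ask what else can be done.

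**Crowds and Shuffles.** Our answer comes from a different way of hiding among other people. In the *single-message shuffle model* [BEM+17, CSU+19, EFM+19], there is no trusted curator. Each user randomizes her own record and sends one message, and the analyst receives the messages in random order. At first sight, neither approach can imitate the other.

**Example 1** (A Survey)**.** Suppose that each respondent sends a long randomized vector through a shuffler. Typically no two vectors coincide, so withholding small counts would erase the whole survey. Suppose instead that a curator publishes the exact count of every answer given more than $k$ times. An analyst may rely on the exact distribution of these counts, which randomized messages do not reproduce.

We show that both obstacles can be overcome with few additional samples.

### 1.1 Our Results

One procedure *simulates* another if their outputs are close in total variation whenever the records are i.i.d. A simulation therefore solves every statistical task that the original solves. In this overview the error is a small constant, $n$ is large, and we use the sampling model of Section 2.

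**From Shuffle Protocols to Histograms.** Consider any $(1,1/n^2)$-private single-message shuffle protocol with $n$ users. For every $k$, we simulate it from
$$O\big((k+\log n)\,n\log(kn)\big)$$
samples, with an algorithm that protects $k$-outliers perfectly and satisfies pure differential privacy (Theorem 6). The algorithm hashes records into cells and looks only at which cells pass a noisy threshold.

The cells are the points of a public Poisson process, and each is labeled by a message. We choose the hash so that the labels of the crowded cells are distributed almost exactly as the messages of fresh users.

**From Outlier Privacy to Shuffle Protocols.** Consider any algorithm with sample size $n$ that protects $k$-outliers perfectly, where $C\log n\le k\le n$ for a suitable constant $C$. We simulate it by a $(1,\delta)$-private single-message shuffle protocol with
$$O\big(n\log(n|X|)+(n/k)\log(1/\delta)\big)$$
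users (Theorem 10). For smaller $k$, there is a further factor of roughly $n^{1/k}$. The analyst uses a random walk to cancel the users' noise, and so recovers the distribution of the counts, and not just their means.

**Imperfect Protection.** Suppose that $k$-outliers are allowed a privacy loss $\eta$. Both theorems continue to hold if the shuffle protocol is followed by an $\eta$-differentially private curator with a sample of its own. Every form of outlier privacy defined in Section 2 of [LP15] is therefore simulated by one round of anonymous messages, together with a curator who treats *everyone* as an outlier.

**Consequences and Tightness.** Learning halfspaces over $\{0,1\}^d$ with perfect outlier privacy takes $2^{\Omega(d)}$ samples, although $O(d^2)$ suffice under differential privacy (Corollary 13). Learning parities with $(k,\epsilon)$-simple outlier privacy takes $\Omega(\min\{kd/\epsilon,2^{\Omega(d)}\})$ samples (Corollary 14). Short of exponential sample sizes, tailoring thus saves nothing over group privacy on this task. Proposition 15 shows that the factors $k$, $n^{1/k}$ (for fixed $k$) and $\log|X|$ cannot be removed.

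**Comparison to Related Work.** Suppression combined with sampling is known to give differential privacy or variants of it [LQS12, GHLP12, LP15, BC22]. Thresholds are also used in systems such as Prochlo [BEM+17] and STAR [DSQ+22]. These works analyze privacy and particular applications. We know of no earlier theorem that characterizes the tasks solvable by suppression.

Local protocols are polynomially equivalent to statistical queries [KLN+11], and they can find heavy hitters [BS15]. This suggests a version of our equivalence with polynomial overhead. It does not give nearly linear overhead, because a shuffled message may have likelihood ratios of order $n$. Protocols that combine local users with a curator were studied in [AKZ+17, BKN+20].

We borrow several tools. Our codebook is inspired by the Poisson functional representation [LE18] and its use for compressing private messages [LCOL24]; see also [BS15, FT21]. There, each message is encoded with its own shared randomness. Here all users share one codebook, and the messages arise from thresholding. Our randomizer is the unary encoding of [WBLJ17], and our noise cancellation is a Bernoulli factory in the spirit of [NP05]. Simulating samples from constrained messages is the theme of [ACT20].

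**Some Remarks on the Model.** Poisson sample sizes arise when the members of a large population are sampled independently, as in [LP15]. A fixed public size would reveal the number of outliers by subtraction. Identifiers and a public seed are used by our first simulation, and are optional for the algorithms covered by the second. The equivalence concerns which tasks can be solved; the shuffle protocol does not inherit perfect protection of outliers.

**Possible Future Directions.** We make no claims about running time. We also do not treat the generalization suggested in [LP15], where records need only be approximately equivalent.

## 2 Outlier Privacy and the Shuffle Model

A data set is a finite multiset of records. We write $U\approx_{\epsilon,\delta}V$ if $\Pr[U\in F]\le e^\epsilon\Pr[V\in F]+\delta$ for all events $F$, and likewise with $U$ and $V$ exchanged. For algorithms and curators, differential privacy refers to adding or deleting one record. Universes, message spaces and output spaces are finite.

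**Definition 1** (Outliers [LP15])**.** Records $t,t'$ are *$\mathcal M$-equivalent* if $\mathcal M(D\uplus\{t\})$ and $\mathcal M(D\uplus\{t'\})$ have the same distribution for every $D$. A record $t\in D$ is a *$k$-outlier* if its equivalence class contains at most $k$ records of $D$. We say that $\mathcal M$ *protects $k$-outliers at level $(\eta,\delta')$* if
$$\mathcal M(D)\approx_{\eta,\delta'}\mathcal M(D\setminus\{t\})$$
for every $D$ and every $k$-outlier $t\in D$. The protection is *perfect* if $\eta=\delta'=0$.

In the terminology of [LP15], $(k,\epsilon)$-simple outlier privacy is level $(\epsilon/k,0)$, and $(\epsilon(\cdot),\delta(\cdot))$-outlier privacy is level $(\epsilon(k),\delta(k))$ for every $k$. Perfect protection is the same as $(k+1,0)$-crowd-blending privacy [GHLP12]. Note that the law of $\mathcal M(D)$ depends only on the number of records in each class.

**Definition 2** (Sampling model)**.** Let $P$ be a distribution on $X$. An algorithm with *sample size $n$* receives $\mathrm{Poi}(n)$ independent records $(x,r)$. Here $x\sim P$, and the *tag* $r$ is independent and uniform in a finite set chosen by the algorithm's designer. The algorithm may depend on a public seed that is independent of the data. Its privacy guarantees must hold for every seed and every data set.

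**Definition 3** (Protocols)**.** A *protocol* with $n$ users consists of a randomizer and an analyzer, both of which may depend on a public seed. A user holding $x$ sends one message drawn from a distribution $R_x$, and the analyzer receives the multiset of messages.

- The protocol is *$(\epsilon,\delta)$-shuffle private* if, for every seed, replacing one user's input changes the law of this multiset by at most $\approx_{\epsilon,\delta}$.
- It is *$(\Lambda,\delta)$-local* if $R_x(F)\le\Lambda R_{x'}(F)+\delta$ for every seed and all $x,x',F$.

In a *hybrid protocol*, the output is produced by a *curator*, who receives the messages and an independent Poisson-sized sample. The curator is $(\eta,\delta')$-private if it is $(\eta,\delta')$-differentially private in that sample, for all values of the seed and the messages.

**Definition 4** (Simulation)**.** One procedure *simulates* another on a class $\mathcal P$ *with error $\beta$* if, for every $P\in\mathcal P$, their outputs on data drawn from $P$ are within total variation distance $\beta$. By default $\mathcal P$ contains all distributions on $X$.

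**Lemma 5.**

1. [CSU+19] An $(\epsilon,\delta)$-shuffle private protocol with $n$ users is $(e^\epsilon n,\delta)$-local.
2. [FMT21] There is an absolute constant $A_0$ such that, for $0<\epsilon\le1$ and $0<\delta\le1/2$, every $(\Lambda,0)$-local protocol with at least $A_0\Lambda\ln(1/\delta)/\epsilon^2$ users is $(\epsilon,\delta)$-shuffle private.

Part 1 follows by comparing the probability that some message lies in $F$ on the inputs $(x,x',\dots,x')$ and $(x',\dots,x')$. Part 2 is the amplification theorem of [FMT21].

We will repeatedly use the Poisson tail bounds
$$\Pr[\mathrm{Poi}(a)\le a-t]\le e^{-t^2/(2a)},\qquad \Pr[\mathrm{Poi}(a)\ge2a+t]\le e^{-t}.$$

## 3 Simulating Shuffle Protocols with Outlier Privacy

**Theorem 6.** *Let $k,n\ge1$ be integers, $\Lambda\ge1$, $0<\epsilon\le1$ and $0<\beta\le1/20$. For a sufficiently large absolute constant $A$, put*
$$K=k+\Big\lceil\frac A\epsilon\ln\frac{n\Lambda}{\epsilon\beta}\Big\rceil .$$
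*Every $(\Lambda,\delta)$-local protocol with $n$ users and $\delta\le\beta/n$ is simulated with error $11\beta$ by an $\epsilon$-differentially private algorithm that protects $k$-outliers perfectly and has sample size*
$$N=O\big(K\,(n+\Lambda+\log(1/\beta))\log(K\Lambda n/\beta)\big).$$

*If the protocol is a hybrid whose curator is $(\eta,\delta')$-private and has sample size $n_c$, there is a simulation with error $12\beta$ and sample size $N+n_c$. It protects $k$-outliers at level $(\eta,\delta')$ and is $(\max\{\epsilon,\eta\},\delta')$-differentially private.*

By Lemma 5, this applies to $(1,\delta)$-shuffle private protocols with $\Lambda=en$.

We include the protocol's seed in our own and fix it. Let $Z$ be the message space, let $p=\mathbb E_{x\sim P}R_x$, and let $\mu=R_{x_0}$ for a fixed $x_0\in X$. It suffices to produce $n$ approximately independent samples from $p$.

Let $G$ be an integer-valued random variable with $\Pr[G=j]\propto e^{-\epsilon|j|}$. Let $T=2K+1+G$, and let $T^\circ$ be $T$ conditioned on $|G|\le K$. Define
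$$g(a)=\Pr[\mathrm{Poi}(a)\ge T^\circ],\qquad \sigma=\frac1{\mathbb E[1/(T^\circ-1)]}\in[K,3K].$$
The construction rests on the following identity.

**Lemma 7** (Thresholding is linear on average)**.** *For all $a\ge0$ and $U>0$,*
$$\int_0^\infty g(\sigma a/u)\,du=a,\qquad \int_U^\infty g(\sigma a/u)\,du\le\frac{\sigma^2a^2}{2U}.$$

*Proof.* Let $\Gamma$ be the time of arrival number $T^\circ$ in a Poisson process of rate 1, so that $g(t)=\Pr[\Gamma\le t]$. The first integral equals $\mathbb E[\sigma a/\Gamma]$. This is $a$, because $\mathbb E[1/\Gamma\mid T^\circ]=1/(T^\circ-1)$. The second bound follows from $g(t)\le t^2/2$, which holds since $T^\circ\ge2$. □

We use the parameters
$$n'=8\big(n+\ln(1/\beta)\big),\qquad \Lambda'=32\Lambda,\qquad C=\sigma^2\Lambda n/\beta,$$
$$H=1+\ln(1+\Lambda'C),\qquad W=4n'H+2\Lambda'\ln(\sigma\Lambda'/\beta),\qquad N=\sigma W.$$
This $N$ satisfies the bound in Theorem 6.

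**Example 2** (A Universal Thresholded Histogram)**.** The seed contains a Poisson process $\Phi$ on
$$\{(z,u):z\in Z,\ 0<u\le C\mu(z)\},$$
with intensity $n'$ with respect to counting measure times Lebesgue measure. Its points are the *cells*, and their expected number is $n'C$. Put
$$w_x(z,u)=\min\{R_x(z)/u,\ \Lambda'\},\qquad W_x=\sum_{(z,u)\in\Phi}w_x(z,u).$$
The algorithm proceeds as follows.

1. If $W_x\le W$, the tag of a record with value $x$ assigns it to the cell $(z,u)$ with probability $w_x(z,u)/W$, rounded down to a multiple of the reciprocal of the number of tags. All unassigned records are discarded.
2. A cell containing $h$ records is *selected* if $\max\{h,k\}\ge T$, using an independent copy of $T$ for each cell.
3. If at least $n$ cells are selected, choose $n$ of them at random and give their labels $z$ to the analyzer. Otherwise, give it $n$ fixed messages.

We first show that the condition $W_x\le W$ rarely matters.

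**Lemma 8.** *For every $x$, we have $\sigma\,\mathbb E_\Phi[W_x\mathbf 1\{W_x>W\}]\le\beta$.*

*Proof.* For $a>0$,
$$\int_0^U\min\{a/u,\Lambda'\}\,du\le a\big(1+\ln(1+\Lambda'U/a)\big).$$
Take $a=R_x(z)$ and $U=C\mu(z)$, sum over $z$, and apply Jensen's inequality under $R_x$. This gives $\mathbb E W_x\le n'H$.

The variable $V=W_x/\Lambda'$ is a sum over a Poisson process of terms in $[0,1]$. Hence $\mathbb Ee^V\le e^{(e-1)\mathbb EV}\le e^{2n'H/\Lambda'}$. Let $v=W/\Lambda'\ge1$. Since $V\mathbf 1\{V>v\}\le ve^{V-v}$ and $ve^{-v/2}\le1$,
$$\sigma\,\mathbb E[W_x\mathbf 1\{W_x>W\}]\le\sigma\Lambda'\exp(2n'H/\Lambda'-v/2)=\beta.\qquad\square$$

Next, define
$$\bar w(z,u)=\mathbb E_{x\sim P}\,w_x(z,u),\qquad \tilde p(z)=\int_0^{C\mu(z)}g(\sigma\bar w(z,u))\,du.$$
Without the cutoffs $\Lambda'$ and $C$, Lemma 7 would give $\tilde p=p$. Locality ensures that the cutoffs lose little.

**Lemma 9.** *We have $\tilde p\le p$ pointwise, and $\sum_z\tilde p(z)\ge1-7\beta/n$.*

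*Proof.* The first claim follows from $\bar w(z,u)\le p(z)/u$, the monotonicity of $g$, and Lemma 7.

Averaging the locality inequality gives $R_x(F)\le\Lambda p(F)+\delta$ and $p(F)\le\Lambda\mu(F)+\delta$. Let
$$p^\circ(z)=\mathbb E_{x\sim P}\min\{R_x(z),\Lambda p(z)\}.$$
The first inequality, applied to $F=\{z:R_x(z)>\Lambda p(z)\}$, implies $\sum_z(p(z)-p^\circ(z))\le\delta$. So the set where $p^\circ<p/2$ has $p$-mass at most $2\delta$. By the second inequality, the set where $p>2\Lambda\mu$ also has $p$-mass at most $2\delta$. Call $z$ *regular* if $p(z)>0$ and $z$ lies in neither set. Then
$$\sum_{z\text{ regular}}p^\circ(z)\ge1-5\delta .$$

Fix a regular $z$. Since $\min\{R_x(z),\Lambda p(z)\}\le\Lambda p(z)$,
$$w_x(z,u)\ge\min\{R_x(z),\Lambda p(z)\}\cdot\min\{1/u,\ 32/p(z)\}.$$
Averaging over $x$ gives $\bar w(z,u)\ge\min\{p^\circ(z)/u,16\}$. Therefore
$$g(\sigma\bar w(z,u))\ge g(16\sigma)\,g(\sigma p^\circ(z)/u).$$
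Now $1-g(16\sigma)\le\Pr[\mathrm{Poi}(16K)\le3K]\le e^{-K}\le\beta/n$. Moreover, Lemma 7 and $p^\circ(z)\le2\Lambda\mu(z)$ give
$$\int_0^{C\mu(z)}g(\sigma p^\circ(z)/u)\,du\ge p^\circ(z)\Big(1-\frac{\sigma^2\Lambda}{C}\Big)=p^\circ(z)\Big(1-\frac\beta n\Big).$$
Hence $\tilde p(z)\ge(1-\beta/n)^2p^\circ(z)$. Summing over regular $z$ and using $\delta\le\beta/n$ proves the lemma. □

*Proof of Theorem 6.* We begin with privacy, for a fixed seed. Adding or deleting a record changes $\max\{h,k\}$ by at most 1, in at most one cell. The noise $G$ therefore gives $\epsilon$-differential privacy. Records in the same cell are equivalent, so a $k$-outlier either is discarded or lies in a cell with $h\le k$. In the latter case $\max\{h,k\}=k$ both before and after its deletion. Thus outliers are protected perfectly.

For accuracy, we make three changes, each costing at most $\beta$ in total variation.

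First, remove the rounding in Step 1. This affects at most $Nn'C$ records in expectation, divided by the number of tags. We choose at least $Nn'C/\beta$ tags.

Second, replace every $T$ by $T^\circ$. This costs at most
$$n'C\Pr[|G|>K]\le\frac{18n'\Lambda n}{\beta}K^2e^{-\epsilon K}\le\frac{54n'\Lambda n}{\beta\epsilon^2}e^{-\epsilon K/2}\le\beta,$$
provided that $A$ is large enough. Since $T^\circ>k$, a cell is now selected exactly when $h\ge T^\circ$.

Third, given $\Phi$, the cell counts are independent Poisson variables with means $\sigma\,\mathbb E_{x\sim P}[w_x(z,u)\mathbf 1\{W_x\le W\}]$. Raise these means to $\sigma\bar w(z,u)$. By Lemma 8, the expected total increase is at most $\beta$.

After these changes, each point $(z,u)$ of $\Phi$ is selected independently with probability $g(\sigma\bar w(z,u))$. By Poisson thinning, the selected labels form a Poisson process on $Z$ with intensity $n'\tilde p$.

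Let $\xi=1-\sum_z\tilde p(z)$, so that $\xi\le7\beta/n<1/2$ by Lemma 9. The number of selected labels is Poisson with mean at least $4(n+\ln(1/\beta))$, so it is less than $n$ with probability at most $\beta$. Otherwise, Step 3 returns $n$ independent samples from $\tilde p/(1-\xi)$. Since $\tilde p\le p$, this distribution is within distance $\xi$ of $p$. The total error is at most $4\beta+n\xi\le11\beta$.

For a hybrid protocol, use a further part of the tag to send each record to the curator with probability $n_c/(N+n_c)$, and to Example 2 otherwise. The two samples are independent, and rounding this probability costs at most $\beta$ with enough tags. The curator's records are protected at level $(\eta,\delta')$. For the other records, the curator is post-processing, so the guarantees above are preserved. □

## 4 Simulating Outlier Privacy with Shuffle Protocols

Call a class $\mathcal P$ *$\kappa$-dominated* if some distribution $\nu$ satisfies $P\le\kappa\nu$ for all $P\in\mathcal P$. Every class is $|X|$-dominated, by taking $\nu$ uniform.

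**Theorem 10.** *Let $1\le k\le n$ be integers, let $0<\beta\le1/20$, and put*
$$m=\frac{en}{k}\Big(\frac n\beta\Big)^{1/k}.$$
*Let $\mathcal M$ have sample size $n$ and protect $k$-outliers at level $(\eta,\delta')$. On any $\kappa$-dominated class, $\mathcal M$ is simulated with error $6\beta$ by a $(32m,0)$-local hybrid protocol with*
$$N=O\big((n+m\log(\kappa m/\beta))\log(n/\beta)\big)$$
*users. Its curator has sample size $n$ and is $(\eta,\delta')$-private. If the protection is perfect, no curator is needed.*

*For $0<\epsilon\le1$ and $0<\delta\le1/2$, adding $O(m\log(1/\delta)/\epsilon^2)$ users makes the protocol $(\epsilon,\delta)$-shuffle private.*

**Remark.** If $k\ge\ln(n/\beta)$, then $m\le e^2n/k$, and so $N=O(n\log(\kappa n/\beta))$.

The protocol uses the seed of $\mathcal M$, which we fix. In this section, the *cells* are the $\mathcal M$-equivalence classes of tagged records. Let $q_c$ be the probability of the cell $c$ when $x\sim P$, and call $c$ *heavy* if $q_c\ge1/m$.

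Let $\mathcal C$ consist of the cells that have probability at least $1/(\kappa m)$ when $x\sim\nu$. This set does not depend on $P$, contains every heavy cell, and has at most $\kappa m$ elements.

**Lemma 11** (Crowded cells are heavy)**.** *Except with probability $\beta$, every cell containing more than $k$ records of a $\mathrm{Poi}(n)$-sized sample is heavy.*

*Proof.* By a union bound, the failure probability is at most
$$\sum_{c:\,q_c<1/m}\frac{(nq_c)^{k+1}}{(k+1)!}\le\frac{n(n/m)^k}{k!}\le n\Big(\frac{en}{km}\Big)^k=\beta.\qquad\square$$

**Example 3** (The Randomizer)**.** Let $b=1/(32m)$. A user draws a tag for her value and computes her cell. She sends a random subset $S\subseteq\mathcal C$, which includes each cell independently. Her own cell, if it is in $\mathcal C$, is included with probability $1/2$. Every other cell is included with probability $b$.

The likelihood ratio between any two inputs is at most $(1-b)/b\le32m$, as required. Call a list $L\subseteq\mathcal C$ *good* if it contains every heavy cell, and all its cells satisfy $q_c\ge1/(4m)$. A good list has at most $4m$ cells.

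**Lemma 12** (Recovering Poisson counts)**.** *From $N$ messages, with $N$ as in Theorem 10, the analyzer can compute a list $L$ and integers $(Y_c)_{c\in L}$ with the following properties. The list is good except with probability $\beta$. Conditioned on any good $L$, the vector $(Y_c)$ is within total variation distance $4\beta$ of a vector of independent $\mathrm{Poi}(nq_c)$ variables.*

*Proof.* The analyzer orders the messages at random, which makes them i.i.d. If any step below is undefined or runs out of messages, it sets all $Y_c$ to zero.

*Finding the list.* We have $\Pr[c\in S]=b+(1/2-b)q_c$. This is at least $1/(2m)$ if $c$ is heavy, and at most $5/(32m)$ if $q_c<1/(4m)$. Take the first $O(m\log(\kappa m/\beta))$ messages, and let $L$ consist of the cells that appear in at least a $1/(4m)$ fraction of them. By Chernoff bounds and a union bound over $\mathcal C$, the list is good except with probability $\beta$. From now on, fix a good nonempty $L$, put $\ell=|L|$, and use fresh messages.

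*Separating signal from noise.* Define
$$\pi_0=\Pr[S\cap L=\emptyset],\qquad \pi_c=\Pr[S\cap L=\{c\}],$$
$$\theta=\frac b{1-b},\qquad \zeta=\frac{(1-\theta)(1-b)^{\ell-1}}2 .$$
For a user whose cell is not $c$, the event $S\cap L=\{c\}$ is exactly $\theta$ times as likely as $S\cap L=\emptyset$. For a user whose cell is $c$, both events have probability $(1-b)^{\ell-1}/2$. Hence
$$\pi_c=\theta\pi_0+\zeta q_c. \tag{1}$$
The analyzer knows $\theta$ and $\zeta$. Since $\theta\le1/(31m)$ and $\ell b\le1/8$, we have $\ell\theta<1$ and $\zeta\ge2/5$. It follows that $\zeta q_c\ge1/(10m)\ge3\theta$. Therefore
$$\rho_c:=\frac{\theta\pi_0}{\pi_c}\le\frac14,\qquad \pi_c\ge\frac1{10m}.$$

*Building independent walks.* The analyzer attaches to the messages the arrival times of a Poisson process of rate 1.

- A message with $S\cap L=\{c\}$ is an *up-step* for $c$.
- A message with $S\cap L=\emptyset$ is made a *down-step* for at most one cell, chosen at random, with probability $\theta$ for each $c\in L$.

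These $2\ell$ streams are independent Poisson processes. For the cell $c$, their rates are $\pi_c$ and $\theta\pi_0$.

Suppose for now that messages never run out. Let $U_c$ be the number of up-steps for $c$ before time $n/\zeta$, so that $U_c\sim\mathrm{Poi}(n\pi_c/\zeta)$. If each of these were kept independently with probability $1-\rho_c$, then by (1) the number kept would be $\mathrm{Poi}(nq_c)$, independently for different cells.

*Cancelling the noise.* The analyzer does not know $\rho_c$, but it can generate the required coins. The steps for $c$ after time $n/\zeta$ form a random walk whose down-steps and up-steps have probabilities in the ratio $\rho_c$. By the gambler's ruin formula, such a walk started at 0 ever reaches $-1$ with probability exactly $\rho_c$.

Its up-probability $a$ is at least $4/5$, so it is at or below 0 after $j$ steps with probability at most $(2\sqrt{a(1-a)})^j\le(4/5)^j$. Thus it first reaches $-1$ after step $s$ with probability at most $4(4/5)^s$.

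For each of the $U_c$ up-steps, the analyzer takes a fresh block of $s$ steps, and keeps the up-step if the partial sums of the block never reach $-1$. Let $Y_c$ be the number kept. Since $\sum_c\mathbb EU_c\le n/\zeta\le5n/2$, the total variation error is at most $10n(4/5)^s$. This is at most $\beta$ for some integer $s=O(\log(n/\beta))$.

*Counting messages.* Let $B=5n+10m\ln(4m/\beta)$, and note that $B\pi_c\ge\ln(4m/\beta)$. Except with probability $\beta$, every $c\in L$ satisfies
$$U_c\le2n\pi_c/\zeta+\ln(4m/\beta)\le B\pi_c .$$
In a further time interval of length $4sB$, the cell $c$ receives at least $sB\pi_c$ steps, except with probability $e^{-9sB\pi_c/8}\le\beta/(4m)$. So, except with probability $2\beta$, all blocks are complete by time $t=3n+4sB$. Except with a further probability $\beta$, at most $2t+\ln(1/\beta)$ messages arrive by then. This is within the stated bound on $N$, and the errors add up to $4\beta$. □

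*Proof of Theorem 10.* The curator computes $L$ and $(Y_c)$ from the messages by Lemma 12. It draws tags for its own sample; let $h_c$ be the number of its records in the cell $c$. It then runs $\mathcal M$ on a data set containing

- $Y_c$ copies of a fixed representative of each cell $c\in L$, and
- $\min\{h_c,k\}$ copies of a fixed representative of each cell $c\notin L$.

Fix the messages and the analyzer's coins. Adding a record to the curator's sample either leaves this data set unchanged or adds one record to a cell that then has at most $k$ records. That record is a $k$-outlier, so the curator is $(\eta,\delta')$-private.

For accuracy, suppose that $L$ is good and that the $Y_c$ are exactly independent Poisson variables. This costs $5\beta$. Cells outside $L$ are not heavy, so by Lemma 11 the truncation at $k$ has no effect, except with probability $\beta$. Without truncation, the cell counts have exactly the law of those in a $\mathrm{Poi}(n)$-sized sample. The law of $\mathcal M$ depends only on these counts, so the total error is at most $6\beta$.

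If the protection is perfect, the records outside $L$ can be deleted one by one without changing the output law. The analyzer can then run $\mathcal M$ using the $Y_c$ alone. The claim about shuffle privacy follows from Lemma 5. □

## 5 The Limits of Outlier Privacy

### 5.1 Lower Bounds for Learning

Daniely and Feldman [DF19] prove the following. Any non-interactive $\epsilon_0$-locally private algorithm that PAC learns halfspaces over $\{0,1\}^d$, under every distribution, with error below $1/2$ and success probability $3/4$, uses $2^{\Omega(d)}/e^{\epsilon_0}$ examples. For decision lists, the bound is $2^{\Omega(d^{1/3})}/e^{\epsilon_0}$.

**Corollary 13.** *Let $k\ge1$. An algorithm that protects $k$-outliers perfectly and PAC learns halfspaces over $\{0,1\}^d$, with error $1/4$ and success probability $9/10$, has sample size $2^{\Omega(d)}$. For decision lists, it has sample size $2^{\Omega(d^{1/3})}$.*

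*Proof.* The algorithm also protects 1-outliers perfectly. Apply Theorem 10 with threshold 1, $\beta=1/100$ and $\kappa=2^{d+1}$. We obtain a non-interactive local learner that succeeds with probability at least $3/4$. Its number of users and its value of $e^{\epsilon_0}$ are both $\mathrm{poly}(n,d)$, so the cited bounds apply. □

By contrast, there are only $2^{O(d^2)}$ halfspaces, so $O(d^2)$ samples suffice under 1-differential privacy [KLN+11].

In the *parity task*, a record is $(v,\langle s,v\rangle\bmod2)$ with $v$ uniform in $\{0,1\}^d$, and the goal is to output $s$. For $\epsilon\le k$, an $\epsilon/k$-differentially private algorithm solves it with $O(kd/\epsilon)$ samples [KLN+11].

**Corollary 14.** *A $(k,\epsilon)$-simple outlier private algorithm that solves the parity task with probability $2/3$ has sample size $\Omega(\min\{kd/\epsilon,\,2^{\Omega(d)}\})$.*

*Proof.* Let $\nu$ be uniform on $\{0,1\}^{d+1}$. The data distributions are $P_s=\nu\cdot(1+\phi_s)$, where $\phi_s(v,y)=(-1)^{y+\langle s,v\rangle}$. The functions $\phi_s$ are orthonormal under $\nu$.

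Apply Theorem 10 with threshold 1, $\beta=1/100$, $\kappa=2$ and $\eta=\epsilon/k$. The resulting protocol is $(\Lambda,0)$-local with $N$ users, where $N,\Lambda=\mathrm{poly}(n)$. Fix its seed, and let $p_s$ and $p_\nu$ be the laws of a message under $P_s$ and $\nu$. By Bessel's inequality and $R_x\le\Lambda p_\nu$,
$$\sum_s\chi^2(p_s\,\|\,p_\nu)\le\sum_z\frac{\mathbb E_{x\sim\nu}[R_x(z)^2]}{p_\nu(z)}\le\Lambda .$$
By Pinsker's inequality, for uniform $s$ we may replace all messages by draws from $p_\nu$ at an average cost of $\sqrt{N\Lambda2^{-d}}$.

With probability at least $0.9$, the curator has at most $10n$ records. Deleting them changes each output probability by a factor of at most $e^{10n\eta}$, and leaves an output independent of $s$. Hence
$$2/3\le0.06+0.1+\sqrt{N\Lambda2^{-d}}+e^{10n\eta}2^{-d}.$$
So either $N\Lambda\ge2^d/16$ or $e^{10n\eta}\ge2^d/4$. □

### 5.2 Why the Overheads Are Needed

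Below, a task is solved if the answer is correct with probability at least $2/3$.

**Proposition 15.**

1. *For all $k\ge1$, $d\ge2$ and $0<\delta\le1/2$, some task is solved by a $(1,\delta)$-shuffle private protocol with $O(d\log(d/\delta))$ users, but needs sample size $\Omega(kd/\log(kd))$ under perfect protection of $k$-outliers.*
2. *For fixed $k$ and large $J$, some task is solved with perfect protection of $k$-outliers and sample size $O_k(J^{k/(k+1)})$, but needs more than $J$ users under $(1,1/(2000J))$-shuffle privacy.*
3. *For $J\ge2$ and $|X|\ge J^2$, some task on $X$ is solved with perfect protection of $k$-outliers and sample size $O(J(k+\log J))$. Any $(1,1/(3N))$-shuffle private protocol that solves it with $N$ users has $N\log(2N)=\Omega(J\log|X|)$.*

*Proof.* (1) For $s\in\{0,1\}^d$, let $P_s$ be uniform on $\{(i,s_i):i\in[d]\}$. The task is to output $s$. Use Example 3 with $m=d$ and the $2d$ points as cells. A good list is then exactly the support of $P_s$, so the first step of Lemma 12 and Lemma 5 give the upper bound.

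For the lower bound, fix the seed of an algorithm with sample size $n$. The class is 2-dominated. Apply Lemma 11 with threshold 1 and $m=100en^2$. Except with probability $0.11$, there are at most $10n$ records, and all cells with more than $k$ records lie in a fixed set of size at most $2m$.

The output law depends only on these cells and their counts, for which there are at most $(20mn+1)^{10n/k}$ possibilities. For uniform $s$, the success probability is therefore at most
$$0.11+2^{-d}(20mn+1)^{10n/k}.$$
This gives $n\log(2n)=\Omega(kd)$.

(2) Let $|X|=100J$, and let $P$ be uniform on an unknown set $\{t_1,\dots,t_J\}$. The task is to output an element of this set. Returning the least value that occurs more than $k$ times protects $k$-outliers perfectly. For $n\le J$, it fails with probability at most
$$\exp\Big(-\frac{J(n/J)^{k+1}}{e\,(k+1)!}\Big),$$
which gives the upper bound.

Now take a uniformly random set and a protocol with $N\le J$ users. Let $h\sim\mathrm{Bin}(N,1/J)$ be the number of users holding $t_1$. Replace their inputs by a fixed value. Conditioned on $h$, the other $t_i$ and the modified inputs, $t_1$ is uniform over more than $99J$ values. By group privacy, with $\delta=1/(2000J)$,
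$$\Pr[\text{output}=t_1]\le\frac{\mathbb Ee^h}{99J}+\delta\,\mathbb Ee^{2h}\le\frac6{99J}+600\delta .$$
The success probability is $J$ times this, which is less than $2/3$.

(3) Let $P$ be uniform on an unknown $J$-element set, and let the task be to output the whole set. Listing the values that occur more than $k$ times gives the upper bound.

For the lower bound, fix the seed. By Lemma 5, the protocol is $(eN,\delta)$-local with $\delta=1/(3N)$. Let $\mu=R_{x_0}$. Truncate each $R_x$ at $eN\mu$, and redistribute the removed mass according to $\mu$. This moves $R_x$ by at most $\delta$ and makes it at most $(eN+1)\mu$ pointwise. For a uniformly random set, the success probability is therefore at most
$$N\delta+(eN+1)^N\Big/\binom{|X|}J .$$
Since $\binom{|X|}J\ge|X|^{J/2}$, the claim follows. □
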